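# A Short Convergence Proof for Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup showed that approximate policy iteration with linear Sarsa evaluation converges to a unique policy, provided that policy improvement is $\epsilon$-soft and has a sufficiently small Lipschitz constant. We give a simpler proof of their theorem, under the same assumptions. The learned weights are part of the solution of one square linear system, whose matrix is linear in the policy and whose right-hand side is constant. The theorem then follows from the formula for the difference of two inverses. The argument does not need to know how the stationary distribution varies with the policy, or even that it varies continuously.

## 1 Introduction

Policy iteration can oscillate when exact values are replaced by linear approximations [2]. One remedy is to let the policy respond gradually to the estimated values. De Farias and Van Roy [3] showed that softmax action selection gives a form of approximate value iteration a fixed point. Perkins and Precup [10] went on to prove convergence for a form of approximate policy iteration whose improvement step is sufficiently gentle.

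The work in their proof lies in showing that the learned weights are a Lipschitz function of the policy. The weights solve a linear system whose coefficients involve the stationary distribution, which is itself defined by another linear system. Perkins and Precup follow a change in the policy through both systems. This takes seven lemmas, a perturbation theorem for Markov chains, and a uniform bound on eigenvalues.

The later treatments we know of keep these two stages. Analyses of on-line Sarsa use ergodicity to control how the coefficients vary with the policy [7, 15, 16]. Palmborg [9] does the same for absorbing chains by first bounding changes in expected visit counts. Work on actor-critic methods derives regularity of the weights from regularity of the stationary distribution [8, 14]. The shortest route we know from existing ingredients shows that the stationary distribution is smooth by Cramer's rule, as in Marbach and Tsitsiklis [6]. One then substitutes it into the second system, inverts again, and converts a bound on derivatives into a Lipschitz bound.

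We remove the first stage. Exact action values are easily seen to be Lipschitz in the policy, because they solve the single system $(I-\gamma P^\pi)Q=\mathbf r$, in which $P^\pi$ is linear in $\pi$. We show that the approximate values come from a system of the same kind. The resulting proof consists of one lemma and one matrix identity, and it uses no eigenvalues, mixing rates or derivatives.

The device we adapt is Poisson's equation with a reference state, which is classical in average-reward dynamic programming [4, 11]. There, too, the free additive constant in the solution is exchanged for another unknown, the average reward. Poisson's equation is also standard in the sensitivity analysis of Markov chains [6, 12] and in controlling the noise of stochastic approximation and temporal-difference learning [1, 5]. Our contribution is to make the weights an unknown of this equation and to read off their Lipschitz continuity directly. We have not seen this step elsewhere. The theorem and the closing appeal to the Contraction Mapping Theorem are due to Perkins and Precup.

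## 2 Markov Decision Processes and Linear Approximation

Let $\mathcal S$ and $\mathcal A$ be finite sets of $m$ states and $n$ actions, and let $\gamma\in[0,1)$ be the discount factor. We write $X=\mathcal S\times\mathcal A$ and use $x,y$ for state-action pairs. The pair $x=(s,a)$ yields expected reward $\mathbf r(x)$ and leads to state $s'$ with probability $p^a_{s,s'}$.

A policy is a vector $\pi\in\mathbb R^{mn}$ such that each $\pi(s,\cdot)$ is a probability distribution over actions. The policies with all entries at least $\epsilon$ are called *$\epsilon$-soft*, and they form a compact set $\Pi_\epsilon$.

**Assumption 1** *Every policy induces an irreducible, aperiodic Markov chain on $\mathcal S$.*

Each pair $x$ has a column vector of features $\Phi(x)\in\mathbb R^k$. The $mn$-by-$k$ matrix $\Phi$ has rows $\Phi(x)'$, where the prime denotes transposition. Weights $\mathbf w\in\mathbb R^k$ represent the approximate action values $\Phi\mathbf w$.

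**Assumption 2** *The matrix $\Phi$ has rank $k$.*

Both assumptions are those of [10]. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces.

## 3 Approximate Policy Iteration

A *policy improvement operator* $\Gamma$ maps $\mathbb R^{mn}$ to the set of policies. It is *$\epsilon$-soft* if its range lies in $\Pi_\epsilon$. It is *Lipschitz continuous with constant $c$* if $\|\Gamma(Q_1)-\Gamma(Q_2)\|\le c\|Q_1-Q_2\|$ for all $Q_1,Q_2$. Figure 1 gives the algorithm.

---

**Inputs:** a policy $\pi_0$ and an operator $\Gamma$.

For $i=0,1,2,\ldots$

1. **Policy evaluation.** Follow $\pi_i$, observing pairs $x_0,x_1,\ldots$ and rewards $r_0,r_1,\ldots$. Starting from arbitrary weights, apply the Sarsa updates
$$\mathbf w\leftarrow\mathbf w+\alpha_t\,\Phi(x_{t-1})\big(r_{t-1}+\gamma\Phi(x_t)'\mathbf w-\Phi(x_{t-1})'\mathbf w\big),\qquad t=1,2,\ldots,$$
and call their limit $\mathbf w_i$.
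2. **Policy improvement.** Set $\pi_{i+1}=\Gamma(\Phi\mathbf w_i)$.

---

Figure 1: The algorithm of Perkins and Precup.

As in [10], the updates are run under the standard conditions for temporal-difference learning, recalled in Section 4.1. Statements about the algorithm hold with probability one.

**Theorem 1 (Perkins and Precup [10])** *Fix a Markov decision process and features satisfying Assumptions 1 and 2, and fix $\epsilon>0$. There is a $c>0$ with the following property. For every $\epsilon$-soft $\Gamma$ that is Lipschitz continuous with constant $c$, there is a single policy $\pi_\infty\in\Pi_\epsilon$ to which the policies of Figure 1 converge from every initial policy $\pi_0$.*

The constant $c$ may depend on the process, the features and $\epsilon$. It does not depend on $\Gamma$ or $\pi_0$, and $\pi_0$ need not be $\epsilon$-soft.

## 4 Proof of Theorem 1

We may assume that $\Pi_\epsilon$ is nonempty, since otherwise there is no $\epsilon$-soft operator.

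### 4.1 The Weights Learned Under a Fixed Policy

This subsection recalls standard facts. Under $\pi$, the pair $y=(s',a')$ follows $x=(s,a)$ with probability
$$P^\pi(x,y)=p^a_{s,s'}\,\pi(y).$$
By Assumption 1, from any start, every state has positive probability at all sufficiently late times. The same is then true of every pair $y$ with $\pi(y)>0$, so the chain on those pairs is irreducible and aperiodic. For $\pi\in\Pi_\epsilon$, this is a chain on all of $X$.

Fix $\pi\in\Pi_\epsilon$. Let $E$ denote expectation when $x$ has the stationary distribution of this chain and $y$ is drawn from $P^\pi(x,\cdot)$. Then $x$ and $y$ have the same distribution, which is positive on $X$. Put
$$A^\pi=E\big[\Phi(x)(\Phi(x)-\gamma\Phi(y))'\big],\qquad b^\pi=E\big[\Phi(x)\mathbf r(x)\big].$$
The matrix $A^\pi$ is invertible. Indeed, if $\mathbf w\ne0$, then $q=\Phi\mathbf w\neq0$ by Assumption 2, and the Cauchy–Schwarz inequality gives
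$$\mathbf w'A^\pi\mathbf w=E[q(x)^2]-\gamma E[q(x)q(y)]\ge(1-\gamma)E[q(x)^2]>0.$$

To identify the output of the evaluation step, we use the same result of Tsitsiklis and Van Roy [13] as the original proof.¹ *Suppose that a finite chain is irreducible and aperiodic, and that its feature matrix has full column rank. Suppose that the step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, from any start, the updates of Figure 1 converge with probability one to the solution $\mathbf w^\pi$ of*
$$A^\pi\mathbf w=b^\pi. \tag{1}$$
This result concerns one fixed chain and says nothing about how $\mathbf w^\pi$ depends on $\pi$.

### 4.2 A System That Is Linear in the Policy

Equation 1 says that the expected update, as a function of the current pair, has stationary mean zero. We can ensure this without mentioning the stationary distribution by requiring that function to have the form $z-P^\pi z$. Adding a constant vector to $z$ changes nothing, so one value of $z$ is free to hold the weights.

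Accordingly, fix any pair $o\in X$, and regard functions $z:X\to\mathbb R^k$ as vectors in $\mathbb R^{mnk}$. Define a square matrix $M^\pi$ and a vector $f$ by
$$(M^\pi z)(x)=\sum_y P^\pi(x,y)\Big[z(x)-z(y)+\Phi(x)\big(\Phi(x)-\gamma\Phi(y)\big)'z(o)\Big],\qquad f(x)=\Phi(x)\mathbf r(x).$$
The formulas for $P^\pi$ and $M^\pi$ make sense for every $\pi\in\mathbb R^{mn}$, and both are linear in $\pi$.

**Lemma 1** *For every $\pi\in\Pi_\epsilon$, the matrix $M^\pi$ is invertible, and $z^\pi=(M^\pi)^{-1}f$ satisfies $z^\pi(o)=\mathbf w^\pi$.*

**Proof:** Since $E[z(x)-z(y)]=0$, every $z$ satisfies
$$E\big[(M^\pi z)(x)\big]=A^\pi z(o). \tag{2}$$
Suppose that $M^\pi z=0$. Then $z(o)=0$ by Equation 2, and so $z(x)=\sum_yP^\pi(x,y)z(y)$ for all $x$. If a coordinate of $z$ attains its maximum at $x$, it therefore attains it at every successor of $x$, and by irreducibility everywhere. Thus $z$ is constant and equal to $z(o)=0$, which shows that $M^\pi$ is invertible.

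Taking $z=z^\pi$ in Equation 2 gives $A^\pi z^\pi(o)=E[f(x)]=b^\pi$, which is Equation 1. $\square$

### 4.3 The Contraction

**Proof of Theorem 1:** By linearity, there is an $L$ with $\|M^u\|\le L\|u\|$ for all $u\in\mathbb R^{mn}$. By Lemma 1 and the continuity of matrix inversion, $\|(M^\pi)^{-1}\|$ has a finite maximum $K$ on the compact set $\Pi_\epsilon$. For $\pi,\sigma\in\Pi_\epsilon$, the formula for the difference of two inverses gives
$$z^\pi-z^\sigma=(M^\pi)^{-1}M^{\sigma-\pi}(M^\sigma)^{-1}f.$$
By Lemma 1, $\mathbf w^\pi-\mathbf w^\sigma$ is a block of this vector. Hence, if $\Gamma$ is Lipschitz continuous with constant $c$,
$$\|\Gamma(\Phi\mathbf w^\pi)-\Gamma(\Phi\mathbf w^\sigma)\|\le c\,\|\Phi\|\,\|z^\pi-z^\sigma\|\le c\,\|\Phi\|K^2L\|f\|\,\|\pi-\sigma\|.$$
Choose $c>0$ with $c\,\|\Phi\|K^2L\|f\|<1$. For every $\epsilon$-soft $\Gamma$ with this Lipschitz constant, $\pi\mapsto\Gamma(\Phi\mathbf w^\pi)$ is a contraction of $\Pi_\epsilon$ into itself. By the Contraction Mapping Theorem, it has a unique fixed point $\pi_\infty$, and its iterates converge to $\pi_\infty$ from every point of $\Pi_\epsilon$.

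Whatever weights the first evaluation returns,² we have $\pi_1\in\Pi_\epsilon$, and the algorithm iterates this contraction from then on. Therefore $\pi_i\to\pi_\infty$. $\square$

## 5 Conclusions and Future Work

We have proved the theorem of Perkins and Precup by writing approximate policy evaluation as one system, $M^\pi z=f$, that is linear in the policy. The stationary distribution is used only to take averages under a fixed policy. Two policies are compared just once, through an exact identity in which neither stationary distribution appears.

Like the original proof, ours obtains its constant by compactness, and it says nothing about the quality of the limiting policy. The only quantity in our bound that cannot be read directly from the problem data is $K$. Estimating it for particular classes of processes and features would give explicit ranges of admissible improvement operators.

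## Footnotes

¹ Theorem 1 of [13] treats $\gamma>0$ and rewards determined by the transition. The case $\gamma=0$ and bounded random rewards are covered by Theorem 2 there, applied to the process $(x_t,r_t,x_{t+1})$. We use these conditions only to know that evaluation converges to the solution of Equation 1. Any other conditions on rewards and step sizes that ensure this serve equally well.

² The Appendix checks that the first evaluation converges even if $\pi_0$ gives some actions probability zero, a case not discussed in [10].

## Appendix

We check that the first evaluation has a limit for every $\pi_0$. Only pairs with $\pi_0(x)>0$ are visited, and by Section 4.1 they form an irreducible, aperiodic chain. Let $V\subseteq\mathbb R^k$ be the span of their feature vectors.

Each update adds an element of $V$ that depends on the weights only through their orthogonal projection onto $V$. The component of the weights orthogonal to $V$ therefore never changes, which settles the case $V=\{0\}$. Otherwise, write the projection in an orthonormal basis of $V$. It follows the same update rule, now with a feature matrix of full column rank on the visited pairs. It therefore converges by the result of Tsitsiklis and Van Roy stated in Section 4.1. $\square$
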